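\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\dhigh}{\delta_{\mathrm{high}}}
\newcommand{\sloc}{\sigma_{\mathrm{loc}}}

\begin{document}

\title{Shifted Gradients: Convergence of SpecGradFilter Without a Client-Drift Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SpecGradFilter is a variant of federated averaging in which every local gradient passes through a fixed orthogonal projector. Yuan et al.\ showed that it finds stationary points of smooth non-convex objectives at rate $\mathcal{O}(1/\sqrt{T})$. The usual proofs of such bounds for heterogeneous clients rest on a separate lemma that solves for the client drift. We give a proof without that step. After each client's initial gradient offset is moved into its noise, one round is governed by two elementary deterministic inequalities. When they are added, the local gradients can be discarded, and only the second moments of the noise remain to be computed. Under the original assumptions and step size, the constants $8,36,12,8$ of the theorem become $2,2,2/E,2$, where $E$ is the number of local steps, and the requirement $T\geq64$ becomes $T\geq8$. The same inequality gives the partial-participation corollary.
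\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated averaging (FedAvg) \cite{fedavg}, clients take several stochastic gradient steps on their own objectives before a server averages their models. When the objectives differ, the local models move apart. SpecGradFilter, due to Yuan et al.\ \cite{source}, counters this drift by deleting low Fourier modes from the local gradients. Its main guarantee \cite[Theorem~IV.1]{source} bounds the average squared gradient norm in terms of the heterogeneity that survives the filter.

The established route to such a bound has three stages. A descent inequality is derived with the drift as an error term. The drift is then bounded by unrolling a recursion \cite{scaffold,reddi} or by solving an inequality in which it appears on both sides \cite{fednova}. Finally, this bound is substituted back, and the multiple of the squared global gradient that it contains is absorbed.

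We show that the drift never has to be solved for. The idea is to compare the global gradient with each local gradient \emph{before} averaging, having first subtracted the offset that the client had at the start of the round. This produces a sum of squares that pays for the drift and for the curvature term together. Our contributions are as follows:
\begin{itemize}
\item We prove an inequality for one round (Lemma~\ref{lem:round}) that holds for arbitrary noise vectors and arbitrary averaging weights. Its proof adds two inequalities.
\item Taking expectations, we obtain the main theorem of \cite{source} in full, with every constant reduced.
\item Changing only the weights, we obtain its corollary on uniform client sampling.
\end{itemize}

\section{Related Work}

\subsection{Convergence of FedAvg under Data Heterogeneity}

One line of analysis follows a virtual average of the local models and bounds the consensus error around it \cite{stich,khaled,koloskova}. Another treats a whole round as one inexact gradient step and bounds the distance of the local models from the server model. SCAFFOLD \cite{scaffold} and Reddi et al.\ \cite{reddi} do this by a recursion over local steps. FedNova \cite{fednova} bounds the drift by the local gradients, bounds those by the drift again, and rearranges. This is the shortest earlier argument we know for heterogeneous clients, and we use it as our benchmark.

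Recent analyses keep a separate drift lemma, both under weaker assumptions \cite{abc} and for projected updates \cite{subspace}. FedLore \cite{fedlore} has a bound of the same shape as ours for shared low-rank projections. The order of the rate is thus well known, and our contribution is the proof. The proof in \cite{source} is in a supplement that was not available to us, so we compare with the analyses above.

\subsection{From Identical Clients to Shifted Gradients}

The closest argument to ours is that of Zhou and Cong \cite{zhoucong} for clients with a common objective. They expand the inner product with the global gradient at each local step and use the resulting squared local gradients to cancel the drift. That cancellation is their idea.

To carry it over to heterogeneous clients, we use the corrected gradient $\nabla F_k(y)-\nabla F_k(w)+\nabla F(w)$, familiar from SVRG \cite{svrg}, DANE \cite{dane} and SCAFFOLD \cite{scaffold}. Those methods build the correction into the algorithm. Here the algorithm is unchanged, and the correction appears only in the proof. We have not seen the two devices combined in this way. The final telescoping step is the standard one for non-convex SGD \cite{ghadimi}.

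\section{Understanding Client Drift via Shifted Gradients}

\subsection{Preliminaries}

Let $F=\sum_{k=1}^K p_kF_k$ on $\mathbb{R}^d$, where $p$ is a probability vector. Write $P$ for the filter $P^{(\mathrm{high})}$ of \cite{source}, which acts as the identity on unfiltered layers. All we need is that $P$ is an orthogonal projector shared by the clients.

The initial model $w^0$ is fixed. Round $t$ starts from $w_{k,0}=w^t$ and computes, for $0\leq e<E$,
\begin{equation}\label{eq:alg}
\begin{aligned}
w_{k,e+1}&=w_{k,e}-\eta P\bigl(\nabla F_k(w_{k,e})+\xi_{k,e}\bigr),\\
w^{t+1}&=\textstyle\sum_k\alpha_kw_{k,E}.
\end{aligned}
\end{equation}
Here $\xi_{k,e}$ is the gradient noise and $\alpha$ is a probability vector. Full participation means $\alpha=p$. The assumptions are those of \cite{source}.
\begin{enumerate}
\item[(A1)] Each $\nabla F_k$ is $L$-Lipschitz, and $F^*:=\inf F>-\infty$.
\item[(A2)] The noises are martingale differences along the local steps and are conditionally independent across clients. Client $k$ has conditional variance at most $\sigma_k^2$.
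\item[(A3)] $\sum_kp_k\norm{P(\nabla F_k(w)-\nabla F(w))}^2\leq\dhigh^2$ for all $w$.
\item[(A4)] There is $\rho\in[0,1)$ such that, for all $w$, $\norm{P\nabla F(w)}^2\geq(1-\rho)\norm{\nabla F(w)}^2$.
\end{enumerate}
Set $\sloc^2=\sum_kp_k\sigma_k^2$ and $\bar\sigma^2=\sum_kp_k^2\sigma_k^2$.

Let $\E_t$ denote expectation given the history before round $t$. We use (A2) only through
\begin{equation}\label{eq:noise}
\begin{gathered}
\E_tP\xi_{k,e}=0,\qquad \E_t\norm{P\xi_{k,e}}^2\leq\sigma_k^2,\\
\E_t\ip{P\xi_{k,e}}{P\xi_{l,j}}=0\quad\text{if }(k,e)\neq(l,j).
\end{gathered}
\end{equation}
The last line follows from the martingale property and independence across clients. By (A1) and (A2), all iterates are square-integrable and $F$ grows at most quadratically, so every expectation below is finite.

\subsection{Our Observation: The Drift Pays for Itself}

For an array indexed by clients and local steps, write
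\[
\Avg u=\sum_{k=1}^K\frac{\alpha_k}{E}\sum_{e=0}^{E-1}u_{k,e}.
\]
Let $g$ be the projected global gradient at the start of a round, and let $u_{k,e}$ be the projected local gradients. The first-order progress of the round can be expanded in two ways:
\begin{align*}
2\ip{g}{\Avg u}
&=\norm{g}^2+\norm{\Avg u}^2-\norm{\Avg u-g}^2\\
&=\norm{g}^2+\Avg\norm{u}^2-\Avg\norm{u-g}^2.
\end{align*}
In the first line, used in \cite{fednova}, the spare term $\norm{\Avg u}^2$ cannot control the drift, because it vanishes when clients move in opposite directions. In the second line the spare term does control the drift. However, the error $\Avg\norm{u-g}^2$ now contains the full heterogeneity, however small the step size is.

Subtracting the initial offset $u_{k,0}-g$ from all of client $k$'s gradients removes this obstacle. Every shifted sequence starts at $g$, so the error is small with the step size. The offsets have weighted mean zero, so they can be treated as noise.

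\section{Theoretical Analysis}

\begin{theorem}[Convergence of SpecGradFilter]\label{thm:main}
Assume (A1)--(A4) and full participation. If $T\geq8$ and $\eta=1/(LE\sqrt{T})$, then
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(w^t)}^2
&\leq\frac{2L\,(F(w^0)-F^*)}{(1-\rho)\sqrt{T}}\\
&\quad+\frac{2\dhigh^2+2\sloc^2/E}{(1-\rho)T}\\
&\quad+\frac{2\bar\sigma^2}{E(1-\rho)\sqrt{T}}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}[Uniform Partial Participation]\label{cor:partial}
Let $K\geq2$, $p_k=1/K$ and $1\leq M\leq K$. Suppose that in each round the server averages over a uniformly random set of $M$ clients, drawn independently of the history and of the noise. With the other hypotheses unchanged, \eqref{eq:main} holds with $\bar\sigma^2/E$ replaced by
\[
q_M\dhigh^2+\frac{\sloc^2}{ME},
\qquad q_M=\frac{K-M}{M(K-1)}.
\]
\end{corollary}

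\paragraph{Discussion}
Theorem~IV.1 of \cite{source} is \eqref{eq:main} for $T\geq64$, with the larger coefficients $8,36,12,8$ in place of $2,2,2/E,2$. It therefore follows term by term, and its Corollary~IV.2 follows from Corollary~\ref{cor:partial} in the same way.

Compared with the benchmark \cite{fednova}, the proof below omits three steps. It does not bound the local gradients back in terms of the drift, it does not solve for the drift, and it does not absorb an error proportional to the squared global gradient. It also needs no recursion over local steps and no virtual averaged sequence. Expectations are taken only of sums of offsets and noises, never of the local iterates.

\section{Proofs}

\subsection{A Deterministic Inequality for One Round}

Consider one round of \eqref{eq:alg}, from $w$ to $w^+$. Put $\gamma=\eta E$ and $a=L\gamma$, and define
\begin{align*}
g&=P\nabla F(w),&
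v_{k,e}&=P\nabla F_k(w_{k,e})-h_k,\\
h_k&=P\nabla F_k(w)-g,&
z_{k,e}&=\frac1E\sum_{j<e}(h_k+P\xi_{k,j}).
\end{align*}
Thus $h_k$ is the offset, $v_{k,e}$ is the shifted gradient, and $z_{k,e}$ accumulates offset and noise. With $\bar v=\Avg v$ and $\bar z=\sum_k\alpha_kz_{k,E}$, the update \eqref{eq:alg} reads
\begin{equation}\label{eq:move}
\begin{aligned}
w-w_{k,e}&=\gamma\Bigl(\frac1E\sum_{j<e}v_{k,j}+z_{k,e}\Bigr),\\
w-w^+&=\gamma(\bar v+\bar z).
\end{aligned}
\end{equation}
Let $V=\Avg\norm{v}^2$ and $Z=\Avg\norm{z}^2$.

\begin{lemma}\label{lem:round}
Assume (A1) and $0<a\leq1/\sqrt8$. For any vectors $\xi_{k,e}$ and any probability vector $\alpha$,
\[
\norm{g}^2\leq\frac2\gamma\bigl(F(w)-F(w^+)\bigr)-2\ip{g}{\bar z}+2a\norm{\bar z}^2+2a^2Z.
\]
\end{lemma}

\begin{proof}
Since $v_{k,e}-g=P(\nabla F_k(w_{k,e})-\nabla F_k(w))$, the Lipschitz bound, \eqref{eq:move} and Cauchy--Schwarz give
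\[
\norm{v_{k,e}-g}^2\leq2a^2\Bigl(\frac1E\sum_{j<E}\norm{v_{k,j}}^2+\norm{z_{k,e}}^2\Bigr).
\]
Expand the square on the left and apply $\Avg$:
\begin{equation}\label{eq:one}
\norm{g}^2-2\ip{g}{\bar v}+V\leq2a^2(V+Z).
\end{equation}
As $F$ is $L$-smooth and $\bar v+\bar z$ lies in the range of $P$,
\[
F(w^+)\leq F(w)-\gamma\ip{g}{\bar v+\bar z}+\frac{a\gamma}{2}\norm{\bar v+\bar z}^2.
\]
By convexity $\norm{\bar v+\bar z}^2\leq2(V+\norm{\bar z}^2)$, so
\begin{equation}\label{eq:two}
\begin{aligned}
2\ip{g}{\bar v}&\leq\frac2\gamma\bigl(F(w)-F(w^+)\bigr)-2\ip{g}{\bar z}\\
&\quad+2a(V+\norm{\bar z}^2).
\end{aligned}
\end{equation}
Add \eqref{eq:one} and \eqref{eq:two}. The terms in $\bar v$ cancel, and $V$ can be dropped because $2a+2a^2\leq1/\sqrt2+1/4<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Here $a=1/\sqrt{T}\leq1/\sqrt8$ and $\alpha=p$. In round $t$, the vectors $g$ and $h_k$ are determined by the history. Since $\sum_kp_kh_k=0$, we have $\bar z=\frac1E\sum_{k,e}p_kP\xi_{k,e}$. Hence \eqref{eq:noise} gives
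\begin{equation}\label{eq:moments}
\begin{gathered}
\E_t\bar z=0,\qquad\E_t\norm{\bar z}^2\leq\bar\sigma^2/E,\\
\E_t\norm{z_{k,e}}^2\leq\norm{h_k}^2+\sigma_k^2/E.
\end{gathered}
\end{equation}
By (A3), $\E_tZ\leq\dhigh^2+\sloc^2/E$. Taking expectations in Lemma~\ref{lem:round} and using (A4),
\begin{align*}
(1-\rho)\,\E\norm{\nabla F(w^t)}^2
&\leq2L\sqrt{T}\;\E\bigl[F(w^t)-F(w^{t+1})\bigr]\\
&\quad+\frac{2\bar\sigma^2}{E\sqrt{T}}+\frac{2\dhigh^2+2\sloc^2/E}{T}.
\end{align*}
Average over $0\leq t<T$. The first term telescopes, and $F(w^T)\geq F^*$ gives \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:partial}}

Imagine that every client runs its local steps, and that the sampled set $S$ is drawn independently of these runs. Apply Lemma~\ref{lem:round} with $\alpha_k=\mathbf{1}\{k\in S\}/M$. Then $\E_t\alpha_k=1/K$ and, for $k\neq l$,
\[
\E_t\alpha_k^2=\frac1{MK},\qquad
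\E_t\alpha_k\alpha_l=\frac{M-1}{MK(K-1)}.
\]
These two second moments differ by $q_M/K$. By independence, the bound on $\E_tZ$ is unchanged. Moreover,
\[
\bar z=\sum_k\alpha_kh_k+\frac1E\sum_{k,e}\alpha_kP\xi_{k,e},
\]
and the second sum has mean zero given the history and $S$. Using $\sum_kh_k=0$ and \eqref{eq:noise}, we get $\E_t\bar z=0$ and
\begin{align*}
\E_t\norm{\bar z}^2
&\leq\frac{q_M}{K}\sum_k\norm{h_k}^2+\frac1{MKE}\sum_k\sigma_k^2\\
&\leq q_M\dhigh^2+\frac{\sloc^2}{ME}.
\end{align*}
Use this in place of $\bar\sigma^2/E$ in \eqref{eq:moments}, and finish as before.\hfill$\square$

\section{Conclusion}

The convergence theorem for SpecGradFilter follows from the sum of \eqref{eq:one} and \eqref{eq:two} and a variance computation. With $P=I$, the same argument covers FedAvg on heterogeneous clients. It has two limitations. First, it needs an orthogonal projector, so, like the original theorem, it does not cover the spatial detrending variants of \cite{source}. Second, Lemma~\ref{lem:round} needs weights that sum to one, so we do not treat the importance-weighted extension that \cite{source} mentions after its corollary.

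\begin{thebibliography}{99}

\bibitem{fedavg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.

\bibitem{source}
L.~Yuan, Y.~Yang, D.~Guo, P.~Richt\'arik, and Z.~Lin, ``SpecGradFilter: A spectral gradient filtering framework for taming federated heterogeneity,'' arXiv:2607.04189, 2026.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.

\bibitem{reddi}
S.~J. Reddi \emph{et al.}, ``Adaptive federated optimization,'' in \emph{ICLR}, 2021.

\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{NeurIPS}, 2020.

\bibitem{stich}
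S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.

\bibitem{khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``Tighter theory for local SGD on identical and heterogeneous data,'' in \emph{AISTATS}, 2020.

\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.

\bibitem{abc}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.

\bibitem{subspace}
S.~Zhu, Z.~Huang, Y.~Xu, and P.~Li, ``Subspace optimization for efficient federated learning under heterogeneous data,'' arXiv:2604.25467, 2026.

\bibitem{fedlore}
J.~Liu, ``FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection,'' arXiv:2610.01620, 2026.

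\bibitem{zhoucong}
F.~Zhou and G.~Cong, ``On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization,'' in \emph{IJCAI}, 2018, arXiv:1708.01012.

\bibitem{svrg}
R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.

\bibitem{dane}
O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp.~2341--2368, 2013.

\end{thebibliography}

\end{document}
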